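\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\rd}{read}

\begin{document}

\title{On Compressing Only the Beliefs That a Good Policy Visits\\[4pt]
\large Polynomial-time POMDP planning and its limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Linear belief compression simplifies a partially observable Markov decision process (POMDP) whose reachable beliefs all lie near a low-dimensional subspace. Search-based solvers such as SARSOP rest on a different premise, that only the beliefs visited by a good policy matter. This paper shows that the two premises can be combined, and determines the price. Let $\delta_k(\pi)$ be the average $\ell_1$ distance from the beliefs visited by a policy $\pi$ to the best $k$-dimensional subspace, and let $\eta$ be the discount factor. For fixed $k$ and a fixed number of actions, we give a polynomial-time algorithm whose output has value at least
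$V^\pi-28\,\delta_k(\pi)/(1-\eta)^2-\eps$
for every $\pi$. Neither the policy nor the subspace is known, and nothing is assumed about the rest of the belief space. The exponents in the loss are optimal unless $\mathrm P=\mathrm{NP}$. When the number of observations is also fixed, one polynomial-size list of controllers serves all POMDPs, whatever their number of states. The restriction on the actions can be removed for lossless compression, but not for lossy compression: the problem is then NP-hard even with $k=8$, one observation and an exponentially small compression error.
\end{abstract}

\section{Introduction}

An agent that cannot see the state of its environment must act on a probability distribution over states, called a belief. The partially observable Markov decision process (POMDP) is the standard model of this situation, and planning in it is intractable in general \citep{PT87}. Point-based value iteration \citep{Pineau03} replaces the belief simplex by a finite set of points. The number of points needed can still grow exponentially with the number of states, and two ways of reducing it have been studied at length.

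The first is belief compression. Value-directed compression (VDC) seeks a linear map that preserves the values of all policies \citep{Poupart02}. Methods based on nonnegative matrix factorisation (NMF) fit a subspace to sampled beliefs \citep{Li07,Theocharous10}, and exponential family principal component analysis (EPCA) fits a curved family to them \citep{Roy05}. \citet{Wang15} placed the linear methods in a common framework, and showed that their compressed Bellman recursions can diverge and that their compression errors need not control the loss in value.

The second is to disregard beliefs that a good policy never visits, which is the principle behind SARSOP \citep{Kurniawati08}. Its theoretical basis is due to \citet{Hsu07}. They proved that planning is easy if the whole reachable space has a small cover, or if a suitable cover of the \emph{optimally} reachable space is supplied. They also proved that planning is NP-hard if the latter cover is only known to exist. Later guarantees depend on the larger region that a heuristic search explores \citep{Zhang14}. The difficulty is a circular one, because the relevant beliefs are determined by the policy that is being sought.

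\citet{Wang15} found SARSOP more effective than compression on most of their benchmarks, and closed by asking whether the two can be combined. Their tentative answer was no, since the heuristics of SARSOP need beliefs to be distributions. We study the question underneath theirs. Is planning tractable when the beliefs of \emph{one unknown} good policy lie near \emph{an unknown} low-dimensional subspace? Such beliefs have a small cover, so the theorem of \citet{Hsu07} suggests that it is not. Our main result, Theorem~\ref{thm:main}, shows that it is, for any fixed number of actions. One can find in polynomial time a controller $\sigma$ with
\begin{equation}\label{eq:main}
V^\sigma\ \ge\ V^\pi-\frac{28\,\delta_k(\pi)}{(1-\eta)^2}-\eps\qquad\text{for every policy }\pi ,
\end{equation}
where $\delta_k(\pi)$ is the $k$-dimensional compression error of the beliefs of $\pi$ alone. We know of no earlier polynomial-time guarantee that depends only on the geometry of the beliefs of one unknown policy.

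There are related results under other hypotheses. \citet{Golowich22} plan in quasi-polynomial time when the observations are informative about the state. For fully observable problems, \citet{Weisz21} compete with any single policy whose value function is linear in given features. Their bound also has the number of actions in its exponent, but it counts simulator queries rather than time. \citet{Dann21} compete with a given class of policies, each inducing a low-rank transition matrix, by estimating the value of every member.

After fixing notation (\S2), we describe a compressed Bellman recursion that charges itself for its own errors (\S3). We show that these charges have a short description, so they can be enumerated without knowing the subspace. This gives a value-directed result that needs no model (\S4) and then the main theorem (\S5). Finally, we prove that the loss in Eq.~(\ref{eq:main}) and the dependence on the number of actions are essentially optimal (\S6), and conclude (\S7). The results are theoretical, and the algorithms are not proposed as practical solvers.

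\section{POMDP Basics}

We consider a POMDP $\langle\mathcal S,\cA,\cZ,T,\Omega,R,\eta\rangle$ with finite sets of states, actions and observations, $n=|\mathcal S|$, an initial belief $b_0$ and rewards in $[0,1]$. Beliefs are row vectors. Action $a$ has transition matrix $T^a$ and reward column $R_a$. Let $\Omega_{a,z}$ be the vector $(\Omega(z|s,a))_s$, and put
\[
T^{a,z}=T^a\operatorname{diag}(\Omega_{a,z}),\qquad L=\frac1{1-\eta}.
\]
The entrywise product is written $\odot$. The accuracy is $\eps\in(0,\frac12]$. Running times are measured in terms of $N$, the maximum of $L$, $1/\eps$ and the bit length of the input. We take $1\le k\le n$.

\subsection{Policy and Value Function}

A policy $\sigma$ maps each finite sequence of observations to an action. Its $\alpha$-vector $\alpha^\sigma\in[0,L]^n$ lists its expected discounted reward from each state, and its value is $V^\sigma=b_0\alpha^\sigma$. If $\sigma$ starts with $a$ and continues as $\sigma_z$ after observing $z$, then
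\[
\alpha^\sigma=R_a+\eta\sum_zT^{a,z}\alpha^{\sigma_z}.
\]
A \emph{controller} is a policy given by a finite set of nodes, a start node, an action for each node, and a successor for each node and observation. Its value can be computed exactly by solving a linear system.

For a policy $\pi$, let $h$ range over the observation sequences of positive probability, including the empty sequence $\emptyset$. Let $b_h$ be the belief after $h$, let $a_h=\pi(h)$, and let $\mu_h=\eta^{|h|}\Pr(h)$. Then
\[
b_hT^{a_h,z}=\Pr(z|h)\,b_{hz},\qquad \mu_{hz}=\eta\mu_h\Pr(z|h),\qquad \sum_h\mu_h=L,\qquad V^\pi=\sum_h\mu_h\,b_hR_{a_h}.
\]

\subsection{Compression Error of a Policy}

The compression error of $\pi$ in dimension $k$ is
\begin{equation}\label{eq:delta}
\delta_k(\pi)=\min_{\dim E\le k}\ \frac1L\sum_h\mu_h\dist_1(b_h,E),
\end{equation}
where $E$ ranges over linear subspaces of $\R^n$ and $\dist_1$ is the $\ell_1$ distance. This is the reconstruction error that the NMF methods aim to reduce, measured in $\ell_1$ on the beliefs of $\pi$ and with no sign constraints. It is an average, so rare beliefs may be far from $E$.

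Call a seminorm on $\R^n$ \emph{admissible} if, for all $v$ and $a$, it satisfies $\|v\|\le\|v\|_1$ and
\begin{equation}\label{eq:adm}
|vR_a|+\eta L\sum_z\|vT^{a,z}\|\le L\|v\| .
\end{equation}
The $\ell_1$ norm is admissible, because $1+\eta L=L$. Another example is the value-directed seminorm
\[
\|v\|_{\mathrm V}=\frac1L\sup_\sigma\sum_h\eta^{|h|}\,\bigl|vT^{\sigma,h}R_{\sigma(h)}\bigr| .
\]
Here $h$ ranges over all observation sequences, and $T^{\sigma,h}$ is the product of the matrices $T^{a,z}$ met by $\sigma$ along $h$. Splitting off the first step proves Eq.~(\ref{eq:adm}) for $\|\cdot\|_{\mathrm V}$. Iterating Eq.~(\ref{eq:adm}) shows that $\|\cdot\|_{\mathrm V}$ is bounded by every admissible seminorm, including $\|\cdot\|_1$. Hence every admissible seminorm satisfies
\begin{equation}\label{eq:lip}
|v\alpha^\sigma|\le L\|v\|\qquad\text{for all }v\text{ and }\sigma .
\end{equation}
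Let $\delta^{\mathrm V}_k(\pi)\le\delta_k(\pi)$ be defined as in Eq.~(\ref{eq:delta}) with the distance of $\|\cdot\|_{\mathrm V}$. If the POMDP has a lossless VDC $F\in\R^{n\times k}$, then $vF=0$ implies $\|v\|_{\mathrm V}=0$, so $\delta^{\mathrm V}_k$ vanishes for every policy.

\subsection{Facts on Subspaces}

We use four known facts. The first two are the theorems of Auerbach and John \citep[see][]{Woj91}. The third is due to \citet{Talagrand90}; see also \citet[Theorem~1.1]{Cohen15}.
\begin{itemize}
\item[(F1)] A $d$-dimensional normed space has a basis $D_1,\dots,D_d$ with $\|x\|_\infty\le\|\sum_ix_iD_i\|\le\|x\|_1$ for all $x$.
\item[(F2)] For every seminorm on $\R^d$ there is a $d\times d$ matrix $G$ with $\|x\|\le\|xG\|_2\le\sqrt d\,\|x\|$ for all $x$.
\item[(F3)] For every subspace of $\R^n$ of dimension at most $d$ there are weights $w_s\ge0$, of which $O(d\log 2d)$ are nonzero, such that $\|u\|_1\le\sum_sw_s|u_s|\le2\|u\|_1$ on the subspace. Hence every $d\times n$ matrix $\Lambda$ has a \emph{sketch} $G$ with $O(d\log2d)$ columns, satisfying $\|x\Lambda\|_1\le\|xG\|_1\le2\|x\Lambda\|_1$ for all $x$.
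\item[(F4)] A $d$-dimensional subspace of $\R^n$ is the row space of a $d\times n$ matrix that has entries in $[-1,1]$ and contains the $d\times d$ identity. By Cramer's rule, it is obtained from any basis by inverting a submatrix of largest absolute determinant, of which there are at most $n^d$ to try.
\end{itemize}

\section{Linear Belief Compression with Error Charges}

Fix an admissible seminorm and a $k\times n$ matrix $D$. We regard $x\in\R^k$ as a compressed form of $xD$, so $D$ plays the role of $F^\dag$ in \citet{Wang15}. Suppose a planner takes action $a$ at $x$ and claims that the unnormalised successor for observation $z$ is $y_z\in\R^k$. With $y=(y_z)_z$, define the residual of this claim and the reward net of a charge for it:
\begin{equation}\label{eq:true}
\res_a(x,y)=\sum_z\|xDT^{a,z}-y_zD\|,\qquad g^D_a(x,y)=xDR_a-\eta L\res_a(x,y).
\end{equation}
Subtracting a bound on model error from the reward is a familiar device in offline reinforcement learning \citep{Yu20}. Here it lets the planner keep to the region where the compression is accurate without being told where that region is.

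\subsection{The Compressed Bellman Recursion}

A \emph{score} $g$ is a family of real functions $g_a(x,y)$, defined when all coordinates of $x$ and $y$ lie in $[-2,2]$. It is \emph{separable} if each $g_a$ is the sum of a function of $x$ and, for each $z$, a function of $(x,y_z)$.

Let $1/\rho$ be a positive integer. The fully observable process $\cM(g,\rho)$ has discount factor $\eta$ and state set $X=\rho\mathbb Z^k\cap[-2,2]^k$. A decision at $x$ consists of an action $a$, successors $x'_z\in X$, and nonnegative multiples $\omega_z$ of $\rho$ with $\sum_z\omega_z\le1$. It earns $g_a(x,(\omega_zx'_z)_z)$. The process then moves to $x'_z$ with probability $\omega_z$, and stops with the remaining probability.

The Bellman operator of $\cM(g,\rho)$ is an $\eta$-contraction for every score. For a separable score, a backup is a knapsack problem over $z$ with integer budget $1/\rho$, which dynamic programming solves. Value iteration therefore finds a stationary policy that is $\rho$-optimal at every state, in time polynomial in $|X|$, $|\cA|$, $|\cZ|$, $L$ and the cost of evaluating the terms of $g$.

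A stationary policy of $\cM(g,\rho)$ defines a controller for the POMDP. Its nodes are the points of $X$. At $x$ it takes the chosen action, and it moves to $x'_z$ on observing $z$. Let $\alpha^x$ be its $\alpha$-vector when started at $x$.

\begin{lemma}\label{lem:sound}
Suppose that $g\le g^D+\theta$ with $\theta\ge0$. If a stationary policy of $\cM(g,\rho)$ has value function $W'$, then $xD\alpha^x\ge W'(x)-L\theta$ for all $x\in X$.
\end{lemma}
\begin{proof}
We have $\alpha^x=R_a+\eta\sum_zT^{a,z}\alpha^{x'_z}$. Multiply by $xD$, replace $xDT^{a,z}$ by $\omega_zx'_zD$, and bound the change by Eq.~(\ref{eq:lip}). This gives
\[
xD\alpha^x\ge g^D_a\bigl(x,(\omega_zx'_z)_z\bigr)+\eta\sum_z\omega_z\,x'_zD\alpha^{x'_z}.
\]
Hence $d(x)=W'(x)-xD\alpha^x$ satisfies $d(x)\le\theta+\eta\sum_z\omega_zd(x'_z)$, and so $\max_x d(x)\le L\theta$.
\end{proof}

The vectors $xD$ may have negative entries. Neither the condition $\eta\|FF^\dag\|_\infty<1$ nor the condition $F\ge0$ of \citet{Wang15} is needed.

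\subsection{Value Loss Relative to a Single Policy}

Fix a policy $\pi$, and suppose that $\|x\|_\infty\le\|xD\|\le M\|x\|_\infty$ for all $x$, where $M\ge1$. Let $x_h$ minimise $\|b_h-xD\|$, and put
\[
e_h=\|b_h-x_hD\|,\qquad \Delta=\sum_h\mu_he_h,\qquad y_h=\bigl(\Pr(z|h)\,x_{hz}\bigr)_z ,
\]
with $x_{hz}=0$ if $\Pr(z|h)=0$. Note that $\|x_h\|_\infty\le\|x_hD\|\le2\|b_h\|\le2$. The triangle inequality gives
\begin{equation}\label{eq:tri}
\res_{a_h}(x_h,y_h)\le\sum_z\|(x_hD-b_h)T^{a_h,z}\|+\sum_z\Pr(z|h)\,e_{hz},
\end{equation}
and then Eq.~(\ref{eq:adm}) gives
\begin{equation}\label{eq:ressum}
\eta\sum_h\mu_h\res_{a_h}(x_h,y_h)\le2\Delta .
\end{equation}

\begin{lemma}\label{lem:loss}
Let $g\le g^D$ be a score that is bounded in absolute value by $M$ and is $M$-Lipschitz in the maximum norm. Let $\hat g$ be a score with $|\hat g-g|\le M\rho$. Then the controller of any $\rho$-optimal stationary policy of $\cM(\hat g,\rho)$, started at a suitable node, has value at least
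\[
V^\pi-2L\Delta-\sum_h\mu_h\,(g^D_{a_h}-g_{a_h})(x_h,y_h)-9M|\cZ|L^2\rho .
\]
\end{lemma}
\begin{proof}
By Eq.~(\ref{eq:tri}), and by Eq.~(\ref{eq:adm}) applied to $x_hD-b_h$,
\[
g^D_{a_h}(x_h,y_h)\ge b_hR_{a_h}-Le_h-\eta L\sum_z\Pr(z|h)\,e_{hz}.
\]
Summing with the weights $\mu_h$ yields
\begin{equation}\label{eq:gsum}
\sum_h\mu_h\,g^D_{a_h}(x_h,y_h)\ge V^\pi-2L\Delta+Le_\emptyset .
\end{equation}
Let $W$ be the optimal value function of $\cM(\hat g,\rho)$, so that $|W|\le2ML$. Let $\hat x_h\in X$ be $x_h$ rounded towards zero. At $\hat x_h$, consider the decision with action $a_h$, successors $\hat x_{hz}$, and weights $\omega_z$ equal to $\Pr(z|h)$ rounded down. The arguments of its score are within $3\rho$ of $(x_h,y_h)$. Therefore
\[
W(\hat x_h)\ge g_{a_h}(x_h,y_h)-4M\rho+\eta\sum_z\Pr(z|h)\,W(\hat x_{hz})-2ML|\cZ|\rho .
\]
Multiply by $\mu_h$ and sum over $h$. The terms in $W$ telescope, leaving
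\begin{equation}\label{eq:W}
W(\hat x_\emptyset)\ge\sum_h\mu_h\,g_{a_h}(x_h,y_h)-6M|\cZ|L^2\rho .
\end{equation}
Start the controller at $\hat x_\emptyset$. Since $\|b_0-\hat x_\emptyset D\|\le e_\emptyset+M\rho$, Eq.~(\ref{eq:lip}) and Lemma~\ref{lem:sound} show that its value is at least $W(\hat x_\emptyset)-\rho-LM\rho-L(e_\emptyset+M\rho)$. Now substitute Eqs.~(\ref{eq:W}) and (\ref{eq:gsum}).
\end{proof}

If the best subspace were known, we could take $g=g^D$ and lose $2L^2\delta_k(\pi)$. This is the analogue of planning with a supplied cover \citep{Hsu07}. The matrix $D$ has $kn$ entries, which are too many to enumerate. However, the controller is computed from the score alone, and $D$ occurs only in the analysis. It therefore suffices to find a score close to $g^D$ that has few parameters.

\section{Value-Directed Compression for an Unknown Policy}

When there are few observations, such a score is obtained by replacing each term of the residual by a Euclidean seminorm. The resulting controllers do not depend on the POMDP at all.

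\begin{theorem}\label{thm:list}
Given only $k$, $|\cA|$, $|\cZ|$, $\eta$ and $\eps$, one can construct a list of controllers of total size $(k|\cZ|L/\eps)^{O(k^2|\cA||\cZ|)}$, in time polynomial in this bound and the input length, with the following property. In every POMDP with these parameters and any number of states, the best controller $\sigma$ of the list satisfies
\[
V^\sigma\ge V^\pi-2\sqrt{2k}\,L^2\delta^{\mathrm V}_k(\pi)-\eps\qquad\text{for every policy }\pi .
\]
\end{theorem}
\begin{proof}
Use the seminorm $\|\cdot\|_{\mathrm V}$. Fix a POMDP, a policy $\pi$ and a best subspace $E$. Removing null directions from $E$ changes no distance. By including the lists for all dimensions up to $k$, we may thus assume that $\dim E=k$ and that $\|\cdot\|_{\mathrm V}$ is a norm on $E$. Let the rows of $D$ be the basis given by (F1). Then $\Delta=L\delta^{\mathrm V}_k(\pi)$.

For each $(a,z)$, apply (F2) to the seminorm $(x,y')\mapsto\eta\|xDT^{a,z}-y'D\|_{\mathrm V}$ on $\R^{2k}$, obtaining a matrix $G_{a,z}$. Put $r_a=DR_a$ and
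\[
g_a(x,y)=xr_a-L\sum_z\|(x,y_z)G_{a,z}\|_2 .
\]
Then $0\le g^D_a-g_a\le(\sqrt{2k}-1)\,\eta L\res_a$. By Eq.~(\ref{eq:adm}), the entries of $r_a$ are at most $L$ in absolute value and those of $G_{a,z}$ are at most $\sqrt{2k}$.

Let $\hat g$ be obtained by rounding these entries, and then each Euclidean norm, to multiples of $\rho$. It is separable, and the hypotheses of Lemma~\ref{lem:loss} hold with $M$ a fixed polynomial in $k$, $|\cZ|$ and $L$. Take $1/\rho=\lceil9M|\cZ|L^2/\eps\rceil$. By Lemma~\ref{lem:loss} and Eq.~(\ref{eq:ressum}), the loss is at most $2\sqrt{2k}\,L\Delta+\eps$.

The score $\hat g$ is determined by $O(k^2|\cA||\cZ|)$ rounded entries. The list contains one controller for each choice of these entries and each start node.
\end{proof}

Theorem~\ref{thm:list} is also a learning result. By Hoeffding's inequality, the values of all $\ell$ controllers in the list can be estimated to within $\eps$, with probability $1-p$, by running each for $O(L^2\eps^{-2}\log(2\ell/p))$ episodes of length $O(L\log(L/\eps))$. For fixed $k$, $|\cA|$ and $|\cZ|$ this takes polynomial time. It needs no model, no access to the states, and no assumption that the observations are informative.

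\section{Belief Compression for an Unknown Policy}

Applications often have many observations; the dialogue problems of \citet{Wang15} have up to 807. We now work with the $\ell_1$ norm, and remove both $|\cZ|$ from the exponent and $k$ from the loss.

\subsection{Compressing the Observations}

If $p$ is a predicted distribution over states, then the unnormalised posteriors are $p\odot\Omega_{a,z}$. When these lie near a subspace of dimension $k$, the observation matrix must have approximate rank $k$ on the states that carry $p$. The next lemma finds such a factorisation without knowing $p$. Its method, enumerating a small sketch of an unknown factor, is borrowed from low-rank matrix approximation \citep{RSW16,Ban19}.

\begin{lemma}\label{lem:obs}
Fix an action $a$ and $\eps'\in(0,1)$. In time $(N/\eps')^{O(k^2\log2k)}$ one can list matrices $Q\in[-1,1]^{k\times|\cZ|}$ with the following property. For every nonnegative $p\in\R^n$ and every $k$-dimensional subspace $E$, there are a listed $Q$ and vectors $\phi(s)\in[-2,2]^k$ such that the numbers $\xi(s)=\|\Omega(\cdot|s,a)-\phi(s)Q\|_1$ satisfy $\xi(s)\le1$ and
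\[
\sum_sp_s\,\xi(s)\le5\sum_z\dist_1(p\odot\Omega_{a,z},E)+\eps'\|p\|_1 .
\]
\end{lemma}
\begin{proof}
By homogeneity we may assume that $\|p\|_1=1$. Let $D$ be a basis of $E$ given by (F1). Let $c^*_zD$ be a point of $E$ nearest to $p\odot\Omega_{a,z}$, so that $\|c_z^*\|_\infty\le2$. Put
\[
f_z=p\odot\Omega_{a,z}-c^*_zD,\qquad f=\sum_z|f_z|,\qquad \Gamma=\|f\|_1=\sum_z\dist_1(p\odot\Omega_{a,z},E),
\]
where absolute values are taken entrywise. Apply (F3) to the span of $E$, $p$ and $f$. This gives weights supported on a set $I$ of $O(k\log2k)$ states. Write $\|u\|_w=\sum_sw_s|u_s|$. Then $\sum_z\|f_z\|_w=\|f\|_w\le2\Gamma$, and for every $c\in\R^k$,
\begin{equation}\label{eq:reg}
\|p\odot\Omega_{a,z}-cD\|_w=\sum_{s\in I}\Bigl|\,w_sp_s\,\Omega(z|s,a)-\sum_ic_i\,w_sD_{is}\Bigr| .
\end{equation}
The right-hand side depends on $p$ and $E$ only through $I$ and the $O(k^2\log2k)$ numbers $w_sp_s$ and $w_sD_{is}$, all of which lie in $[-2,2]$. The algorithm enumerates $I$, and enumerates these numbers on a grid. A spacing that is inverse polynomial in $N/\eps'$ ensures that rounding changes Eq.~(\ref{eq:reg}) by at most $\theta=\eps'/(2|\cZ|)$ for all $c\in[-2,2]^k$. For each guess and each $z$, the algorithm minimises the rounded expression over that box by linear programming. Call the minimiser $c_z$.

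For the correct guess, $\|p\odot\Omega_{a,z}-c_zD\|_w\le\|f_z\|_w+2\theta$. Consequently
\[
\|(c_z-c^*_z)D\|_1\le\|(c_z-c^*_z)D\|_w\le2\|f_z\|_w+2\theta ,
\]
and summing over $z$ gives
\begin{equation}\label{eq:five}
\sum_z\|p\odot\Omega_{a,z}-c_zD\|_1\le5\Gamma+\eps' .
\end{equation}
Let $\Psi\subseteq\R^{|\cZ|}$ be the span of the $k$ vectors $(c_{z,i})_z$. For each state $s$, the vector $((c_zD)_s)_z$ lies in $\Psi$. Summing Eq.~(\ref{eq:five}) state by state therefore gives $\sum_sp_s\dist_1(\Omega(\cdot|s,a),\Psi)\le5\Gamma+\eps'$.

The algorithm lists the basis $Q$ of $\Psi$ given by (F4), padded with zero rows if necessary. Let $\phi(s)Q$ be a point of $\Psi$ nearest to $\Omega(\cdot|s,a)$, with zero coefficients on the padding. Since $0\in\Psi$, we have $\xi(s)\le1$. Since the basis contains an identity matrix, $\|\phi(s)\|_\infty\le\|\phi(s)Q\|_1\le2$.
\end{proof}

\subsection{Lossy Compression}

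Once the observations are compressed, all the residuals of an action are governed by one linear map on a space of dimension $k^2+k$. Algorithm~1 enumerates sketches of these maps. Writing $q_{a,z}$ for column $z$ of $Q_a$, it uses the separable scores
\begin{equation}\label{eq:score}
g_a(x,y)=xr_a-\eta L\pen_a(x,y),\qquad
\pen_a(x,y)=\|xG'_a\|_1+\sum_z\bigl\|(x\otimes q_{a,z},\,y_z)\,G_a\bigr\|_1 .
\end{equation}
Here $r_a\in\R^k$, the matrix $G_a$ has size $(k^2+k)\times O(k^2\log2k)$, and $G'_a$ has size $k\times O(k\log2k)$.

\begin{center}
\begin{tabular}{rl}
\multicolumn{2}{l}{\textbf{Algorithm 1:} Planning against all compressible policies}\\
\hline
1: & for each action $a$, form the list of Lemma~\ref{lem:obs} with $\eps'=\eps/(8L^2)$\\
2: & for each choice, for all $a$, of a listed $Q_a$ and of $r_a,G_a,G'_a$ with entries in $\rho\mathbb Z\cap[-4,4]$\\
3: & \qquad find a $\rho$-optimal stationary policy of $\cM(g,\rho)$ for the score in Eq.~(\ref{eq:score})\\
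4: & \qquad evaluate its controller in the POMDP from every start node\\
5: & return the best controller found\\
\hline
\end{tabular}
\end{center}

\begin{theorem}\label{thm:main}
For a suitable $\rho=N^{-O(1)}$, Algorithm~1 runs in time $N^{O(|\cA|k^4\log2k)}$ and returns a controller $\sigma$ with $N^{O(k)}$ nodes such that
\[
V^\sigma\ge V^\pi-28L^2\delta_k(\pi)-\eps\qquad\text{for every policy }\pi .
\]
\end{theorem}
\begin{proof}
Fix $\pi$, a best subspace $E$ of dimension $k$, and a basis $D$ given by (F1). Then $\Delta=L\delta_k(\pi)$. We exhibit one successful choice in line~2.

\emph{The observations.} For each action, let
\[
p_a=\eta\sum_{h:\,a_h=a}\mu_h\,b_hT^a,\qquad\text{so that}\qquad p_a\odot\Omega_{a,z}=\sum_{h:\,a_h=a}\mu_{hz}\,b_{hz}.
\]
Distance to $E$ is a seminorm, so $\sum_{a,z}\dist_1(p_a\odot\Omega_{a,z},E)\le\Delta$. Also $\sum_a\|p_a\|_1\le L$. Lemma~\ref{lem:obs} provides $Q_a$, $\phi_a$ and $\xi_a$ with
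\begin{equation}\label{eq:xi}
\sum_ap_a\cdot\xi_a\le5\Delta+L\eps' .
\end{equation}

\emph{The sketches.} Let $\phi_{a,j}\in\R^n$ collect the $j$th coordinates of the vectors $\phi_a(s)$. Let $\Lambda_a$ have the $k^2$ rows $(D_iT^a)\odot\phi_{a,j}$, followed by the $k$ rows $-D_i$. Let $\Lambda'_a$ have the $k$ rows $(D_iT^a)\odot\xi_a$. Entry $s$ of the vector
\[
(xDT^{a,z}-y_zD)-(x\otimes q_{a,z},\,y_z)\Lambda_a
\]
equals $(xDT^a)_s\bigl(\Omega(z|s,a)-\phi_a(s)q_{a,z}\bigr)$. The absolute values of these entries, summed over $s$ and $z$, give exactly $\|x\Lambda'_a\|_1$. Hence
\[
\Bigl|\res_a(x,y)-\sum_z\|(x\otimes q_{a,z},\,y_z)\Lambda_a\|_1\Bigr|\le\|x\Lambda'_a\|_1 .
\]
Let $G_a$ and $G'_a$ be the sketches of $\Lambda_a$ and $\Lambda'_a$ given by (F3), and let $r_a=DR_a$. The last inequality implies
\[
\res_a(x,y)\le\pen_a(x,y)\le2\res_a(x,y)+4\|x\Lambda'_a\|_1 .
\]
The score $g$ of Eq.~(\ref{eq:score}) therefore satisfies
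\begin{equation}\label{eq:gap}
0\le(g^D_a-g_a)(x,y)\le\eta L\bigl(\res_a(x,y)+4\|x\Lambda'_a\|_1\bigr).
\end{equation}

\emph{The charge along $\pi$.} Since $0\le\xi_a\le1$, we have $\|x_h\Lambda'_{a_h}\|_1\le e_h+(b_hT^{a_h})\cdot\xi_{a_h}$. By Eq.~(\ref{eq:xi}),
\[
\eta\sum_h\mu_h\|x_h\Lambda'_{a_h}\|_1\le6\Delta+L\eps' .
\]
Together with Eqs.~(\ref{eq:ressum}) and (\ref{eq:gap}), this gives
\[
\sum_h\mu_h\,(g^D_{a_h}-g_{a_h})(x_h,y_h)\le26L\Delta+4L^2\eps'=26L\Delta+\eps/2 .
\]

\emph{Rounding and counting.} Every row of $\Lambda_a$ and $\Lambda'_a$ has $\ell_1$ norm at most $2$, so the entries of $G_a$ and $G'_a$ lie in $[-4,4]$. Those of $r_a$ lie in $[-1,1]$. Rounding them to multiples of $\rho$ gives a score $\hat g$ that is examined in line~2. There is an $M=N^{O(1)}$, independent of $\pi$ and $\rho$, for which all hypotheses of Lemma~\ref{lem:loss} hold. Take $1/\rho=\lceil18M|\cZ|L^2/\eps\rceil$. The lemma then gives a controller of value at least $V^\pi-28L\Delta-\eps$.

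Line~2 enumerates $O(|\cA|k^4\log2k)$ entries with $N^{O(1)}$ values each, and $|\cA|$ matrices from lists of size $N^{O(k^2\log2k)}$. Each pass through lines 3 and 4 takes time $N^{O(k)}$.
\end{proof}

Thus the compression error of a policy directly bounds the loss relative to that policy, and not knowing the subspace costs only a constant factor in this bound. To compete only with policies that use at most $r$ distinct actions, one can enumerate those actions and replace $|\cA|$ by $r$ in the exponent.

\subsection{Lossless Compression}

When the compression error is exactly zero, a Krylov argument removes the restriction on the number of actions.

\begin{theorem}\label{thm:lossless}
In time $N^{O(2^k)}$, for any numbers of actions and observations, one can find a controller $\sigma$ with $V^\sigma\ge V^\pi-\eps$ for every policy $\pi$ such that $\delta_k(\pi)=0$.
\end{theorem}
\begin{proof}
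The beliefs of $\pi$ span a space $E$ of dimension at most $k$. Let $\cK_0$ be the span of $b_0$. If $E\not\subseteq\cK_j$, choose a shortest history $hz$ with $b_{hz}\notin\cK_j$, and put $\cK_{j+1}=\cK_j+\cK_jT^{a_h,z}$. Since $b_h\in\cK_j$, we have $b_{hz}\in\cK_{j+1}$. Thus $\dim(E\cap\cK_j)$ increases at each step, and $E\subseteq\cK_j$ for some $j\le k-1$.

This space has dimension at most $2^{k-1}$ and is determined by at most $k-1$ action--observation pairs. Enumerate all such sequences of pairs. For each, compute a basis $D$ by (F4) and solve $\cM(g^D,\rho)$ with $\rho=N^{-O(1)}$. Return the best controller over all sequences and start nodes. For the correct sequence, Lemma~\ref{lem:loss} applies in dimension $\dim\cK_j$ with $\hat g=g=g^D$, $M=N^{O(1)}$ and $\Delta=0$.
\end{proof}

\section{Limits of Compressing a Single Policy}

The reductions below start from a 3-CNF formula with $m\ge2$ variables and $m$ clauses. Satisfiability of such formulas is NP-hard. Under the exponential time hypothesis (ETH), it cannot be decided in time $2^{o(m)}$ \citep{IPZ01}.

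\subsection{Optimality of the Value Loss}

Our first reduction adapts the construction of \citet{PT87} for unobservable processes.

\begin{theorem}\label{thm:opt}
Fix $k\ge1$ and constants $c,C>0$, and let $|\cA|=2$ and $|\cZ|=1$. Unless $\mathrm P=\mathrm{NP}$, no algorithm running in time $N^{O(1)}$ achieves Eq.~(\ref{eq:main}) with $28L^2\delta_k(\pi)$ replaced by $CL^{2-c}\delta_k(\pi)$ or by $L^C\delta_k(\pi)^{1+c}$.
\end{theorem}
\begin{proof}
With probability $1-p$ the process starts in an absorbing state without reward. Otherwise it starts in $(0,j,0)$, where $j$ is a uniformly random clause. The two actions are the truth values. For $t<m$, an action moves $(t,j,f)$ to $(t+1,j,f')$. Here $f'=1$ if $f=1$ or if giving that value to variable $t+1$ satisfies clause $j$, and $f'=0$ otherwise. The states $(m,j,f)$ are absorbing with reward $f$, and all other rewards are zero.

The value of a policy is $p\eta^mL$ times the fraction of clauses satisfied by its first $m$ actions. Take $L\ge2m$, so that $\eta^m\ge\frac12$, and take $\eps=p/4$. A total loss below $pL/(2m)$ then decides satisfiability. The belief is constant from time $m$ onwards, and earlier beliefs are within $2p$ of it. Hence $\delta_k(\pi)\le2pm/L$ for every $\pi$. For the first bound, take $p=1$ and let $L$ be a sufficiently large polynomial in $m$. For the second, take $L=2m$ and let $1/p$ be a sufficiently large polynomial in $m$.
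\end{proof}

The same instance shows why the compression must be linear. Take $p=1$ and any policy. Let $\chi(s)$ indicate the states that it visits, and let $\tau(s)$ be the time stamp of $s$. Its belief at time $t\le m$ is the limit, as $\theta\to\infty$, of the distribution proportional to $\exp\bigl(\theta\chi(s)-\theta(\tau(s)-t)^2\bigr)$. All its beliefs therefore lie in the closure of the exponential family with the three features $\chi$, $\tau$ and $\tau^2$. So the analogue of Theorem~\ref{thm:main} for EPCA fails in dimension three, unless $\mathrm P=\mathrm{NP}$.

\subsection{A Memory of Rank Three}

Theorem~\ref{thm:lossless} might suggest that a small enough compression error also allows any number of actions. We show that it does not. The idea is to store an assignment of $m$ variables in the position of a subspace. The stored signal starts exponentially small, so that the initial belief is already close to the subspace, and it is then amplified slowly. Each step knows only one variable, and must amplify the other $m-1$ without knowing them. The following lemma makes this possible.

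Write $[m]=\{1,\dots,m\}$, and read $t-1$ as $m$ when $t=1$. On a set of the form $\mathcal J\times\{\pm1\}$, the \emph{mirror} is the map that reverses the sign.

\begin{lemma}\label{lem:memory}
There are a set $\mathcal J$ and an integer $U\ge4m^2$, with $|\mathcal J|$ and $U$ polynomial in $m$, and probability vectors $p^i_{t,\beta}$ on $\mathcal J\times\{\pm1\}$ for $i,t\in[m]$ and $\beta=\pm1$, such that the following hold with $\lambda=1+1/U$.
\begin{itemize}
\item[(i)] Each entry of $p^i_{t,\beta}$ is a polynomial of degree at most two in $t$, and $p^i_{t,-1}$ is the mirror image of $p^i_{t,1}$.
\item[(ii)] For $t\ne i$, there are a substochastic matrix $Y^i_t$ commuting with the mirror and a mirror-invariant vector $f^i_t\ge0$ of mass at most one such that
\[
p^i_{t-1,\beta}\,Y^i_t+f^i_t=\lambda\,p^i_{t,\beta}\qquad\text{for both values of }\beta .
\]
\item[(iii)] There is a function $\rd^i$, odd under the mirror and bounded in absolute value by $2U$, such that $p^i_{m,\beta}\cdot\rd^i=\beta$.
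\end{itemize}
All these objects are rational and can be computed in time polynomial in $m$.
\end{lemma}
\begin{proof}
Fix $i$ and omit it from the notation. Let $\ell_j(t)=(t-j)^2$ for $j\in[m]$, and let $\ell_0(t)=m^3-\sum_{j=1}^m\ell_j(t)$. For $t\in[m]$ we have $\ell_t(t)=0$, while the other $m$ numbers $\ell_j(t)$ are at least $1$ and sum to $m^3$. Put
\[
J=9m^2,\qquad w_j=1-\frac{(j-i)\bmod m}{2m}\in(\tfrac12,1].
\]
Let $\mathcal J$ consist of the triples $\omega=(j,l,\varsigma)$ with $0\le j\le m$, $1\le l\le J$ and $\varsigma=\pm1$. Define
\[
u_t(\omega)=8J\ell_j(t)+1,\qquad v_t(\omega)=3l\,\ell_j(t)+\varsigma w_j .
\]
If $j\ne t$, then $0<v_t(\omega)\le u_t(\omega)/2$. If $j=t$, then $u_t(\omega)=1$ and $|v_t(\omega)|=w_t$. The total $U=\sum_\omega u_t(\omega)=2J(8Jm^3+m+1)$ does not depend on $t$. Hence
\[
p_{t,\beta}(\omega,\tau)=\frac{u_t(\omega)+\beta\tau\,v_t(\omega)}{2U}
\]
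defines probability vectors satisfying (i). For (iii), let $\rd(\omega,\tau)=\tau U/w_m$ at $\omega=(m,1,1)$, and let it vanish elsewhere.

For (ii), write $(\cdot)_+$ for the positive part, and consider
\[
\Phi_t(c)=\sum_\omega\bigl(|v_t(\omega)|-c\,u_t(\omega)\bigr)_+,\qquad 0\le c\le1 .
\]
The triples with $j=t$ contribute $2J(w_t-c)_+$. A triple with $j\ne t$ contributes $(\ell_j(t)d_l-c+\varsigma w_j)_+$, where $d_l=3l-8Jc$. We sum the latter contributions over $j$ and $\varsigma$ for each $l$.
\begin{itemize}
\item If $d_l\ge2$, every argument is nonnegative, and the sum is $2m^3d_l-2mc$.
\item If $d_l\le-1$, the sum is zero.
\item At most one $l$ has $-1<d_l<2$. Each of its $2m$ terms is within $2$ of $\ell_j(t)(d_l)_+$, so the sum is within $4m$ of $2m^3(d_l)_+$.
\end{itemize}
Thus $\Phi_t(c)-2J(w_t-c)_+$ is within $4m$ of a quantity that does not depend on $t$.

Now let $t\ne i$, so that $w_{t-1}=w_t+1/(2m)$. If $c\ge w_t$, then $c>\frac12$ and $\Phi_t(c)=0$. If $c<w_t$, then $\Phi_{t-1}(c)-\Phi_t(c)\ge J/m-8m\ge1\ge\Phi_t(c)/U$. In both cases,
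\begin{equation}\label{eq:order}
\Phi_{t-1}(c)\ge\lambda\,\Phi_t(c).
\end{equation}

We apply the comparison theorem of \citet{Blackwell53} for two hypotheses. It states that, for nonnegative vectors $P_{\pm1}$ and $P'_{\pm1}$ of equal mass, some stochastic matrix maps $P_\beta$ to $P'_\beta$ for both $\beta$ if and only if
\[
\|(P_1-\theta P_{-1})_+\|_1\ge\|(P'_1-\theta P'_{-1})_+\|_1\qquad\text{for all }\theta\ge0 .
\]
Add one extra state, fixed by the mirror, and take $P_\beta=(p_{t-1,\beta},1)$ and $P'_\beta=(\lambda p_{t,\beta},2-\lambda)$. For $\theta\ge1$, the two sides equal those of Eq.~(\ref{eq:order}) at $c=(\theta-1)/(\theta+1)$, multiplied by $(1+\theta)/(2U)$. For $0<\theta<1$, we have
\[
\|(P_1-\theta P_{-1})_+\|_1=2(1-\theta)+\theta\,\|(P_{-1}-P_1/\theta)_+\|_1
\]
and likewise for $P'$, so mirror symmetry reduces this case to the previous one. The case $\theta=0$ is an equality.

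The stochastic matrix therefore exists, and it can be found by linear programming. Averaging it with its conjugate by the mirror makes it commute with the mirror. Let $Y_t$ be its restriction to the original states, and let $f_t$ be the corresponding part of the row of the extra state.
\end{proof}

\subsection{Hardness for Many Actions}

\begin{theorem}\label{thm:hard}
Given a 3-CNF formula with $m$ variables and $m$ clauses and an integer $B\ge1$, one can construct in time polynomial in $m$ and $B$ a POMDP with $|\cZ|=1$ and $|\cA|=5m+2$, together with numbers $v$ and $\gamma>0$, such that $L$ and $1/\gamma$ are polynomial in $m$ and $B$ and the following hold.
\begin{itemize}
\item[(a)] If the formula is unsatisfiable, every policy has value at most $v$.
\item[(b)] If it is satisfiable, some policy $\pi$ has $V^\pi\ge v+\gamma$ and $\delta_8(\pi)\le2^{-B}$.
\end{itemize}
\end{theorem}
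\begin{proof}
We use signed rewards of polynomial magnitude. An affine change brings them into $[0,1]$ and reduces the gap by a polynomial factor. With one observation, a policy is a sequence of actions.

\emph{Parameters.} Take $U$ and $\lambda$ from Lemma~\ref{lem:memory}, and let $\kappa=1/(20m^2)$. Choose an integer $B'=O(B+\log m)$ such that, with $\Theta=2mUB'$,
\[
e:=(2\Theta+1)\,2^{-B'}\le\min\Bigl\{2^{-B},\frac{\kappa}{40mU}\Bigr\}.
\]
Set $H=\Theta(B'+1)+m$, $L=20mH$ and $\zeta=1/(2UL)$.

\emph{States.} There are a work part and a clock part, with no transitions between them, each of probability $\frac12$. Masses below are conditional on the part, and all rewards are doubled so that the contributions of the two parts add. The work part consists of a reservoir state, a source state, and $m$ blocks that are copies of $\mathcal J\times\{\pm1\}$. It starts in the reservoir.

\emph{Actions.} The actions have the following effects on the work part.
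\begin{itemize}
\item \textsf{halve} moves half of the source to the reservoir, and \textsf{fill} moves half of the reservoir to the source.
\item \textsf{write}$(t,\beta)$, for $t\in[m]$ and $\beta=\pm1$, acts as follows when the source has mass $s$. Each block $i\ne t$ is multiplied by $Y^i_t$ and receives $\kappa sf^i_t$ from the source. Block $t$ is emptied and receives $\kappa s\lambda p^t_{t,\beta}$ from the source. All remaining mass goes to the reservoir. This is a stochastic matrix because $\kappa(m+1)\le1$.
\item \textsf{test}$(j,r)$, for $j\in[m]$ and $r\in\{1,2,3\}$, moves no mass. If the $r$th literal of clause $j$ involves variable $i$, the reward on block $i$ is $\zeta\rd^i$ for a positive literal and $-\zeta\rd^i$ for a negative one.
\end{itemize}
There are no other rewards in the work part.

\emph{The clock.} The clock has three states. It represents a position $q\in\{0,\dots,2m-1\}$ by the binomial distribution with two trials and success probability $q/(2m)$, and it starts at position $0$. Every write or test $a$ has an expected position $q_a$, and resets the clock to a new position regardless of the old one. Action \textsf{write}$(t,\cdot)$ expects $(t-1)\bmod m$ and sets $t\bmod m$. Action \textsf{test}$(j,\cdot)$ sets $m+j-1$; it expects $0$ if $j=1$ and $m+j-2$ otherwise. Every quadratic in $q$ is the expectation of a function on the three states, so we can give $a$ the expected clock reward $-(q-q_a)^2$ using rewards of size $O(m^2)$. The actions \textsf{halve} and \textsf{fill} leave the clock unchanged and earn nothing.

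Call a sequence \emph{legal} if every write and test occurs at its expected position. The first illegal action costs at least $1$, expected clock rewards are never positive, and the discounted work rewards from that time onwards total at most $2U\zeta L=1$. Replacing the rest of the sequence by \textsf{halve} therefore does not lower its value. It suffices to bound the values of legal sequences.

\emph{Proof of (a).} In a legal sequence, the tests follow a whole number of rounds of writes. No write follows a test, and each clause is tested at most once. Call the inner product of block $i$ with $\rd^i$ during the tests its \emph{reading}. If there were no writes, all readings are zero.

Otherwise, let $o^i_t=(p^i_{t,1}-p^i_{t,-1})/2$. Just after the last \textsf{write}$(i,\beta)$, the odd part of block $i$ is $\beta\kappa s\lambda\,o^i_i$ for some $s\le1$. By Lemma~\ref{lem:memory}(ii), each later write maps $o^i_{t-1}$ to $\lambda o^i_t$, maps even vectors to even vectors, and adds an even vector. The reading is therefore $\beta\kappa s\lambda^{m-i+1}$, which is at most $\kappa\lambda^m$ in absolute value.

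Set variable $i$ to true exactly when its reading is positive. Some clause is then false, and its test earns at most zero. Since $U\ge4m^2$, we have $\lambda^m\le1+1/(2m)$. The value is thus at most
\[
(m-1)\zeta\kappa\lambda^m\le\zeta\kappa\,(m-\tfrac12)=:v .
\]

\emph{Proof of (b).} Let $(\beta_i)$ be a satisfying assignment, with $1$ meaning true. The policy makes $\Theta$ writes in cyclic order, always using \textsf{write}$(t,\beta_t)$, each preceded by $B'$ actions \textsf{halve} or \textsf{fill} specified below. It then tests a true literal of each clause, and plays \textsf{halve} for ever. This sequence is legal. Put
\[
s_\nu=\Bigl(1-\frac1{10m}\Bigr)\lambda^{\nu-\Theta},\qquad 1\le\nu\le\Theta+1 .
\]
Since $\lambda^U\ge2$, we have $s_1\le2^{-B'}$.

We compare the true beliefs with an ideal trajectory, which follows the same actions but receives small corrections. Let write number $\nu$ have index $t$. We maintain the following invariant at the start of its $B'$ preparatory steps: each ideal block $i$ equals $\kappa s_\nu p^i_{t-1,\beta_i}$, the source is empty, and the reservoir has mass $1-m\kappa s_\nu>s_\nu$. For $\nu=1$ this needs an initial correction of $\ell_1$ norm $2m\kappa s_1\le2^{-B'}$.

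If the source holds a fraction $y$ of the combined mass of source and reservoir, then \textsf{halve} and \textsf{fill} replace $y$ by $y/2$ and $(1+y)/2$. So $B'$ such steps can produce any multiple of $2^{-B'}$ in $[0,1)$. Choose them to bring the ideal source within $2^{-B'}$ of $s_\nu$. Then make it exactly $s_\nu$ by a transfer from the reservoir, a correction of norm at most $2\cdot2^{-B'}$. The write turns every ideal block into $\kappa s_{\nu+1}p^i_{t,\beta_i}$. For $i=t$ this holds by definition, and for $i\ne t$ it is Lemma~\ref{lem:memory}(ii). The invariant is restored.

Stochastic matrices do not increase $\ell_1$ distances, so the true belief is always within $e$ of the ideal one. By Lemma~\ref{lem:memory}(i), the concatenated vectors $(p^i_{t,\beta_i})_{i\in[m]}$ span at most three dimensions as $t$ varies. With the source, the reservoir and the three clock states, the ideal beliefs span at most eight. Hence $\delta_8(\pi)\le e\le2^{-B}$.

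Each test earns at least $\zeta(\kappa s_{\Theta+1}-2Ue)\ge\zeta\kappa\bigl(1-3/(20m)\bigr)$. All tests occur within the first $H$ steps, and $\eta^H\ge1-1/(20m)$. Therefore $V^\pi\ge\zeta\kappa(m-\frac15)$, and we may take $\gamma=3\zeta\kappa/10$.
\end{proof}

\begin{corollary}
Fix any constant $C$. Consider the task of achieving Eq.~(\ref{eq:main}) with $k=8$, $|\cZ|=1$ and $28L^2$ replaced by $N^C$. This task is NP-hard when $|\cA|$ is unrestricted. Under ETH it cannot be solved in time $2^{o(|\cA|)}N^{O(1)}$, or in time $N^{o(|\cA|/\log|\cA|)}$.
\end{corollary}
\begin{proof}
Take $B=m$ and $\eps=\gamma/4$ in Theorem~\ref{thm:hard}. Then $N$ is polynomial in $m$, and $N^C2^{-m}\le\gamma/4$ for large $m$. The returned controller has value above $v$ exactly when the formula is satisfiable, and its value can be computed in time polynomial in its size and $N$. Both running times in the statement are $2^{o(m)}$ on these instances.
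\end{proof}

For each fixed $k\ge8$, the exponent in Theorem~\ref{thm:main} is therefore optimal under ETH up to a factor $O(\log|\cA|)$.

\section{Conclusion}

For a fixed dimension and a fixed number of actions, a planner can compete in polynomial time with every policy whose own beliefs are nearly linear, at a loss of order $\delta_k(\pi)/(1-\eta)^2$. Linearity is essential to this result, since neither a small cover nor a low-dimensional exponential family gives the same guarantee unless $\mathrm P=\mathrm{NP}$. With many actions, lossless and lossy compression behave differently: zero error is tractable, whereas an exponentially small error is NP-hard.

These results combine the premise of SARSOP with belief compression. They do not transfer its heuristics to compressed beliefs, and they give no computable upper bound on the optimal value. Two questions remain open. One is the best dependence on $k$ in the exponent of Theorem~\ref{thm:main}. The other is whether a guided search over error charges can replace their enumeration in a practical solver.

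\end{document}
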